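# On the ill-posedness of dynamical flow networks with local scheduling and time-varying inflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study point-queue flow networks with constant routing, no transit delays and time-varying inflows, in which one junction allocates service using only its own arrivals and queues. Solutions are known to be unique when all outflow controls are Lipschitz continuous. We prove three converses. First, let the junction follow any causal rule, with arbitrary memory and a closed set of trajectories, that clears its queues in linear time at every subcritical load. Unless its convex capacity region is a box, some network and some bounded inflow admit two solutions. Second, a scale-invariant state feedback that has a closed graph and convex values, and can serve every cell, is well posed in every network only if it is constant. Third, Generalized Proportional Allocation is well posed in every network if and only if its maximal phases are disjoint. If they overlap, uniqueness fails in a suitable network under arbitrarily small smooth perturbations of a constant inflow. This disproves, for time-varying inflows, a conjecture of Nilsson and Como.

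## 1. Introduction

Point-queue networks are a standard model for signalized roads and for the fluid behavior of queueing systems. A controller offers service to each cell, and an empty cell may discharge less than it is offered. Como and Nilsson [1] proved that such a network has exactly one solution, for every bounded measurable inflow, if the offered service is a Lipschitz function of the state.

Most scheduling rules are not Lipschitz. Priority, MaxWeight and fair sharing are discontinuous where queues empty. So is the Generalized Proportional Allocation (GPA) controller when its phases overlap. Extending well-posedness to discontinuous controls is left open in [1], and existence and uniqueness for GPA with overlapping phases are conjectured in [2, footnote 1].

Existence for convexified state feedback follows from standard theory. In this paper we show that uniqueness is in general incompatible with efficient local scheduling. Call a junction *universally well posed* if solutions are unique in every network whose other cells have Lipschitz controls, for every bounded inflow.

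- No causal local rule with a closed set of trajectories is universally well posed if it clears its queues in linear time throughout the interior of a convex capacity region other than a box (Theorem 3.1). For two queues at a non-idling server, one seven-cell network defeats every such rule, with a smooth inflow that depends on the rule.
- Among scale-invariant state feedbacks that have a closed graph and convex values, and can serve every cell, only constant service rates are universally well posed (Theorem 3.2).
- A GPA junction is universally well posed exactly when its maximal phases are disjoint, which is the case covered by [1]. One five-cell GPA junction is ill posed even without routing (Theorem 3.3).

Our constructions use time-varying inflows, and we make no claim about constant or analytic ones. Apart from the five-cell example, they use a cycle with no transit delay, as the model of [1] permits.

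Non-uniqueness and related pathologies are known for particular multiclass networks under priority or first-in-first-out (FIFO) service [3, 4]. On the positive side, Dupuis and Ramanan [5] give conditions under which a two-station processor-sharing network with feedback has a Lipschitz solution map. Backpressure scheduling has non-expansive fluid dynamics [6], but it uses downstream queues and the routing matrix. These results concern individual rules. Theorem 3.1 covers all efficient local rules at once, including proportional sharing, which is stable in every subcritical network [4].

We borrow two ideas. Repeating an amplifying cycle at ever smaller scales goes back to the counterexamples for the Skorokhod problem in [7, 8]. Amplification through idleness forced on a downstream server underlies the instability example in [9]. What we add is an amplifier that works whatever the scheduler decides.

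### 1.1. Notation

We write $|\cdot|$ for the $\ell_1$ norm, $e_i$ for the unit vectors and $[\cdot]_+$ for the positive part. Vector inequalities, including strict ones, hold in every entry. Constants denoted by $C$ may change from line to line. Relations between rates hold almost everywhere.

## 2. Model

The cells $i\in\mathcal E$ are the links of a directed multigraph. Their volumes $x$ and outflows $z$ satisfy

$$\dot x=\lambda-(I-R^T)z,\qquad x\ge0. \tag{2.1}$$

The inflow $\lambda(t)\ge0$ is bounded and measurable. The routing matrix $R$ is constant and substochastic, with spectral radius less than one. A cell is *regular* if

$$0\le z_i\le\zeta_i(x),\qquad x_i(\zeta_i(x)-z_i)=0 \tag{2.2}$$

for a bounded Lipschitz function $\zeta_i$. It is a *fixed-rate* cell if $\zeta_i$ is constant. All cells will be regular except for a set $J$ of $n$ cells, the *junction*. We write $u=(\lambda+R^Tz)_J$ for its arrival rates, and drop the subscript $J$ when discussing the junction alone.

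An *outflow law* is a bounded set-valued map $Z$ from $\mathbb R^J_+$ to $\mathbb R^J_+$, with closed graph and nonempty convex values, such that

$$z\in Z(x),\quad 0\le\tilde z\le z,\quad x^T(z-\tilde z)=0\quad\Longrightarrow\quad\tilde z\in Z(x). \tag{2.3}$$

It imposes the constraint $z\in Z(x)$. Every bounded set-valued control with closed graph and nonempty convex values defines an outflow law through (2.2).

To allow for memory, we define a *discipline* as a nonempty set $\mathcal D$ of junction trajectories $(u,x)$ on $[0,\infty)$. We require that $x\ge0$, that $x(0)=0$, and that the outflows $z=u-\dot x$ be nonnegative and uniformly bounded. We also require two properties.

- *Causality.* If $(u,x)\in\mathcal D$ and a bounded measurable $\tilde u\ge0$ agrees with $u$ on $[0,t]$, then $(\tilde u,\tilde x)\in\mathcal D$ for some $\tilde x$ that agrees with $x$ on $[0,t]$.
- *Closedness.* The set $\mathcal D$ is closed under bounded weak-$*$ convergence of $u$ together with locally uniform convergence of $x$.

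A network solution must then satisfy $(u,x_J)\in\mathcal D$. By Lemma 3.4 below and its proof, the trajectories of an outflow law that start from zero form a discipline.

A *capacity region* is a compact convex set $\mathcal C\subset\mathbb R^J_+$ that contains a positive vector and is closed under decreasing entries. Put $c_l=\max_{z\in\mathcal C}z_l$. The region is a *box* if $c\in\mathcal C$, that is, if the cells do not compete for service. A vector $a\ge0$ is *subcritical* if $a<z$ for some $z\in\mathcal C$.

A discipline is *efficient* for $\mathcal C$ if its outflows lie in $\mathcal C$ and, for every subcritical $a$, there is a constant $C_a$ such that

$$u\le a\ \text{ on }[t_0,t_1],\quad t_1-t_0\ge C_a|x(t_0)|\quad\Longrightarrow\quad x(t_1)=0. \tag{2.4}$$

In particular, an empty junction stays empty while $u\le a$.

**Example 2.1.** Two cells share a *non-idling server* if $z_1/c_1+z_2/c_2\le1$, with equality whenever $x\ne0$. The workload $W=x_1/c_1+x_2/c_2$ then evolves as a single queue with unit service rate, so the discipline is efficient. FIFO, priority, longest-queue-first and generalized processor sharing are of this kind.

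**Example 2.2.** An outflow law is *scale-invariant* if $Z(rx)=Z(x)$ for all $r>0$. Examples are MaxWeight, which maximizes $x^Tz$ over $\mathcal C$, and proportional fairness, which maximizes $\sum_{x_l>0}x_l\log z_l$.

**Example 2.3.** A GPA junction [2] has capacities $c_l>0$, a parameter $\kappa>0$, and a family of subsets of $J$, called *phases*, that covers $J$. Its controls can be written as

$$\zeta_l=c_l\,\phi\,\sigma_l,\qquad \phi=\frac{|x|}{\kappa+|x|},\qquad \sigma\in\arg\max\sum_{x_l>0}x_l\log\sigma_l, \tag{2.5}$$

where $\sigma$ ranges over the convex hull of the indicator vectors of the phases. Deleting a phase that is contained in another does not change the outflow law, so we assume that all phases are maximal. If they are disjoint, a cell $l$ in phase $F$ is regular, with $\zeta_l=c_l\sum_{k\in F}x_k/(\kappa+|x|)$.

## 3. Existence and Non-Uniqueness

Our main results are the following.

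**Theorem 3.1.**

(a) *Let $\mathcal C$ be a capacity region that is not a box. There is a network, made of the junction and $2n+1$ fixed-rate cells and depending only on $\mathcal C$, with the following property. For every discipline that is efficient for $\mathcal C$, some bounded inflow admits two solutions with $x(0)=0$.*

(b) *For all $c_1,c_2>0$ there are such a network with seven cells and a constant inflow $\lambda^*$ with the following property. For every non-idling discipline and every $k$, there are $C^\infty$ inflows, arbitrarily close to $\lambda^*$ in $C^k$, that admit two solutions with $x(0)=0$.*

**Theorem 3.2.** *Let $Z$ be a scale-invariant outflow law under which each cell can have positive outflow in some state. Then $Z$ is universally well posed if and only if it makes every cell a fixed-rate cell.*

**Theorem 3.3.**

(a) *A GPA junction is universally well posed if and only if its maximal phases are pairwise disjoint.*

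(b) *Suppose that two maximal phases overlap, and let $0<\rho<1$. Then the junction can be placed in a network with three single-phase GPA nodes so that the following holds. A constant inflow $\lambda^*$ has an equilibrium $x^*$ at which $\phi=\rho$ at all four nodes. For every $k$, there are $C^\infty$ inflows, arbitrarily close to $\lambda^*$ in $C^k$, that admit two solutions with $x(0)=x^*$.*

(c) *There is a five-cell GPA junction that, with $R=0$, has two solutions for some bounded inflow and some initial state.*

If all cells are regular, the solution exists and is unique by [1]. This gives the "if" parts of Theorems 3.2 and 3.3(a). Our first lemma reduces the remaining claims to the amplification of small differences.

**Lemma 3.4.**

(i) *Under an outflow law, the network has a solution for every initial state and every bounded measurable inflow.*

(ii) *Under an outflow law or a discipline, let $x^k,x'^k$ be solutions with a common inflow $\lambda^k$, bounded uniformly in $k$. Suppose that both initial states tend to $x^*$, and that $|x^k(T_k)-x'^k(T_k)|$ stays bounded away from zero for some bounded sequence $T_k$. Then a weak-$*$ limit point of $(\lambda^k)$ admits two solutions starting from $x^*$.*

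*Proof.* We use two standard facts about a bounded map $F$ with closed graph and nonempty convex values [10]. The inclusion $\dot x\in\lambda(t)+F(x)$ has global solutions. The relation $z\in F(x)$ survives locally uniform convergence of $x$ together with weak-$*$ convergence of $z$.

For (i), the constraints on all cells together form an outflow law $Z$. Extend it to $\mathbb R^{\mathcal E}$ as $\{z\in Z([x]_+):z_i=0\text{ if }x_i<0\}$. This map has a closed graph and convex values, which are nonempty by (2.3). Its solutions satisfy $\dot x_i\ge0$ when $x_i<0$, so they stay nonnegative.

For (ii), the solutions are uniformly Lipschitz. Pass to a subsequence along which the volumes, flows and times converge, and use closedness. ∎

We now build the network. Fix a nonzero $a\in\mathbb R^J_+$ and $0<s<1$, and put $\pi=a/|a|$ and $\theta=s^4$. Add a cell $m$ and, for each $l$ with $a_l>0$, two cells $p_l$ and $q_l$. Route the flow as

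$$m\xrightarrow{\ \theta\pi_l\ }p_l\xrightarrow{\ 1\ }l\xrightarrow{\ 1\ }q_l\xrightarrow{\ 1\ }m .$$

We call this the *loop* and the added cells *relays*. Define

$$z^*_{p_l}=sa_l,\qquad z^*_l=a_l,\qquad z^*_{q_l}=a_l/s,\qquad z^*_m=|a|/s^2,$$

and give each relay $b$ the fixed rate $z_b^*$. Since $R^Tz^*=sz^*$, these flows are sustained by the inflow $\lambda^*=(1-s)z^*$, which is positive on the loop. Junction cells outside the loop receive no inflow unless stated otherwise.

On any time interval, with the clock reset to zero, put $y=\int_0^t(\lambda-\lambda^*)$. Let $w_b=\int_0^t(z_b^*-z_b)$ be the unused service of relay $b$. Then $u_l=a_l+\dot y_l-\dot w_{p_l}$, and

$$\begin{aligned}
x_{p_l}&=x_{p_l}(0)+y_{p_l}-\theta\pi_lw_m+w_{p_l},\\
x_{q_l}&=x_{q_l}(0)+y_{q_l}+y_l+x_l(0)-x_l-w_{p_l}+w_{q_l},\\
x_m&=x_m(0)+y_m-\textstyle\sum_lw_{q_l}+w_m.
\end{aligned}\tag{3.1}$$

Each $w_b$ is nondecreasing and increases only when $x_b=0$. With $y$ and the junction volumes regarded as data, (3.1) is a Skorokhod problem whose routing matrix has spectral radius less than one. It therefore has a unique solution, which is Lipschitz in the data for the supremum norm [1, 11]. The resulting relay outflows are nonnegative whenever the inflows and the junction outflows are [1, Section 3].

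Write $e_P=\sum_l\pi_le_{p_l}$, and let

$$\alpha(x)=\sum_l(x_{p_l}+x_l+x_{q_l})$$

be the volume on the loop outside $m$. A *ramp* of duration $\tau$ is a function $\chi(t)=\chi_0(t/\tau)$. Here $\chi_0$ is a fixed smooth nondecreasing function on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. Ramps will always be slow enough that $|\dot y|$ is less than every entry of $\lambda^*$ on the loop.

**Lemma 3.5.** *Suppose that the junction is empty and stays empty while $u\le a$, and let $M\ge|x|$. Six ramps of amplitude $O(M)$, not otherwise depending on $x$, take $x$ to $\theta\alpha(x)e_P+\theta x_me_m$.*

*Proof.* Put $\hat e_{p_l}=e_{q_l}$, $\hat e_{q_l}=e_m$ and $\hat e_m=\theta e_P$. Let $A$ be one of the sets $P=\{p_l\}_l$, $Q=\{q_l\}_l$ and $\{m\}$. Apply

$$y=M\chi\sum_{b\in A}(\hat e_b-e_b).$$

Then (3.1) is solved, with an empty junction, by $w_b=[M\chi-x_b(0)]_+$ for $b\in A$ and $w_b=0$ otherwise. This *transfer* replaces $x_be_b$ by $x_b\hat e_b$ for each $b\in A$.

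The transfers of $P$, $\{m\}$ and $Q$, in this order, take $x$ to $\theta x_me_P+\alpha(x)e_m$. Performing them twice gives the claim. ∎

Call two states *$\epsilon$-staggered* if

$$x=\beta e_m,\qquad x'=\epsilon e_P+\beta'e_m,\qquad \beta,\beta'\ge0.$$

A *probe with gain $g$* continues any two solutions whose current states are $\epsilon$-staggered, under a common inflow, to a time at which the junction is empty in both and

$$\alpha(x')-\alpha(x)\ge(1+g)\epsilon .$$

We also require that $\alpha(x')$ and the increases of $x_m$ and $x'_m$ be at most $C_0\epsilon$, for a fixed constant $C_0$.

**Lemma 3.6.** *Suppose that an empty junction stays empty while $u\le a$. Suppose also that probes with gain $g$ exist for all small $\epsilon$, and that $\mu:=\theta(1+g)>1$.*

(a) *If the probes have uniformly bounded inflows and duration $O(\epsilon)$, then some bounded inflow admits two solutions from zero.*

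(b) *Suppose instead that in each probe $y$ consists of a bounded number of ramps of amplitude $O(\epsilon)$ and duration $\tau(\epsilon)=(\log\epsilon)^{-2}$. Then the same conclusion holds with a smooth inflow, arbitrarily close to $\lambda^*$ in any given $C^k$.*

*Proof.* Put $K=C_0/(\mu-1)$, and consider an $\epsilon$-staggered pair with $\beta,\beta'\le K\epsilon$. A *stage* has three steps.

1. Apply a probe. Let $\alpha<\alpha'$ be the resulting values of $\alpha(x)$ and $\alpha(x')$.
2. Apply Lemma 3.5 with $M=(K+2C_0+1)\epsilon$.
3. Apply $y=-\chi\theta\alpha e_P$. This removes the same volume from both solutions and causes no unused service.

The new pair is $\epsilon^+$-staggered, with $\epsilon^+=\theta(\alpha'-\alpha)\ge\mu\epsilon$. Its volumes in $m$ are at most $(K+C_0)\epsilon\le K\epsilon^+$, so stages can be iterated. In steps 2 and 3 we use ramps of duration $C\epsilon$ in case (a), with $C$ large, and of duration $\tau(\epsilon)$ in case (b).

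Fix a small $\bar\epsilon>0$. Start from $x=0$ and $x'=\epsilon_0e_P$, run stages until $\epsilon\ge\bar\epsilon$, and apply $\lambda^*$ afterwards. Counted backwards, the sizes of the stages are at most $\bar\epsilon,\bar\epsilon/\mu,\bar\epsilon/\mu^2,\dots$. In both cases the total duration is therefore bounded independently of $\epsilon_0$. Now let $\epsilon_0\to0$ and apply Lemma 3.4(ii).

In case (b), for every $k$ the inflows satisfy

$$\|\lambda-\lambda^*\|_{C^k}\le C_k\sup_{\epsilon\le\bar\epsilon}\epsilon\,|\log\epsilon|^{2k+2}.$$

These bounds pass to the limit and tend to zero with $\bar\epsilon$. ∎

It remains to construct probes. The idea is to overload the junction briefly in $x'$, so that some cell $j$ must be kept waiting. A local rule cannot tell whether the relays that feed it are being depleted. We deplete all of them except $p_j$. In $x$ those relays are already empty, so there is no overload and cell $j$ does not wait. The relay $q_j$ then loses service in $x'$ only.

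**Lemma 3.7.** *Let a discipline be efficient for $\mathcal C$. Fix $z^0\in\mathcal C$, a nonzero $v\ge0$, constants $B,\gamma>0$ and a set $J_0\subset J$. Put $u^r=z^0+rv$, and assume the following.*

(i) *For all small $r>0$ and all $j\in J_0$, the vector $u^{r,j}=u^r-Br(u^r-u^r_je_j)$ is subcritical.*

(ii) *For all $r,\tau>0$, a trajectory that is empty at time $t$ can be continued under the constant arrivals $u^r$ so that $x_j(t+\tau)\ge\gamma r\tau$ for some $j\in J_0$.*

*Then a loop that depends only on $\mathcal C,z^0,v,B,\gamma,J_0$ has two solutions from zero for some bounded inflow.**Proof.* Put $g=\gamma/(B|z^0+v|)$, and choose $s$ with $s^4(1+g)>1$. The vector $sz^0$ is subcritical. We can thus fix $r\le1$ such that (i) holds, $a=su^r$ is subcritical, and $Br\le(1-s)s^2$. Note that $z^*_{p_l}=s^2u^r_l$ and $z^*_{q_l}=u_l^r$.

Given an $\epsilon$-staggered pair, put $\tau=\epsilon/(Br|u^r|)$. Choose a continuation of the junction trajectory of $x'$, and a cell $j$, as in (ii). For a time $\tau$, apply the nonnegative inflow

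$$\lambda_m=z_m^*,\qquad\lambda_l=u_l^r-z^*_{p_l},\qquad
(\lambda_{p_l},\lambda_{q_l})=
\begin{cases}(\lambda^*_{p_l}-Bru^r_l,\ z^*_{q_l}),&l\ne j,\\(\lambda^*_{p_j},\ 0),&l=j.\end{cases}$$

In both solutions the relays $m$, $p_j$ and $q_l$, $l\ne j$, receive at least their rates. They therefore discharge at those rates.

In $x'$, each $p_l$ with $l\ne j$ starts with the volume $\epsilon\pi_l=Bru_l^r\tau$, which lasts exactly until time $\tau$. Hence the junction receives $u^r$ and can follow the chosen continuation. The relay $q_j$ discharges at most $\tau u_j^r-\gamma r\tau$.

In $x$, those relays are empty, so the junction receives $u^{r,j}$ and stays empty. The relay $q_j$ discharges $\tau u_j^r$. Thus $\alpha(x')-\alpha(x)$ grows by at least $\gamma r\tau\ge g\epsilon$.

Next set $\lambda_b=z_b^*$ for $b\in Q\cup\{m\}$, and $\lambda=\lambda^*$ elsewhere. All relays now discharge at their rates, so $\alpha(x')-\alpha(x)$ stays constant. The junction receives $a$, and by (2.4) it empties within a time $O(\epsilon)$. This is a probe with gain $g$, and Lemma 3.6(a) applies. ∎

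For a shared server there is also a smooth probe. Let $a$ be proportional to $(c_1,c_2)$, and put

$$\omega=\epsilon/(c_1+c_2),\qquad\epsilon_l=\epsilon\pi_l=c_l\omega.$$

On $[0,\tau]$ let $\psi=\chi$ be a ramp. On $[\tau,2\tau]$ let $\chi=1$, and let $\psi$ ramp back down to zero. For $\{i,j\}=\{1,2\}$, consider

$$y=\psi\epsilon_1(e_1-e_{q_1})+\chi\epsilon_i(e_{q_i}-e_{p_i})+\chi\epsilon e_m. \tag{3.2}$$

In the next lemma a bar denotes the running maximum.

**Lemma 3.8.** *Apply (3.2) to an $\epsilon$-staggered pair, and suppose that $0\le x_l,x'_l\le\psi\epsilon_l$ for $l=1,2$. Then the only entries of $w$ and $w'$ in (3.1) that can be nonzero are*

$$w_{p_i}=\chi\epsilon_i,\qquad w_{q_1}=\bar x_1,\qquad w_{q_2}=\bar x_2,\qquad w'_{q_j}=\bar x'_j.$$

*At time $2\tau$ we have $\alpha(x)=\bar x_1+\bar x_2$ and $\alpha(x')=\epsilon+\bar x_j'$.*

*Proof.* Substituting these values in (3.1) gives

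$$x_{p_l}=0,\qquad x_{q_l}=\bar x_l-x_l,\qquad x_m=\beta+\chi\epsilon-\bar x_1-\bar x_2,$$

and

$$x'_{p_i}=(1-\chi)\epsilon_i,\quad x'_{p_j}=\epsilon_j,\quad x'_{q_i}=\chi\epsilon_i-x'_i,\quad x'_{q_j}=\bar x'_j-x'_j,\quad x'_m=\beta'+\chi\epsilon-\bar x'_j.$$

All these volumes are nonnegative, since $\bar\psi=\chi$. Unused service increases only at empty relays, so this is the unique solution. ∎

Our last lemma shows that a scale-invariant law is either ill posed on its own or efficient. For such a law, closedness gives $Z(x)\subset Z(0)$ for all $x$. Under the assumption of Theorem 3.2, $Z(0)$ is a capacity region.

**Lemma 3.9.** *Let $Z$ be as in Theorem 3.2. If the junction alone has unique solutions for all bounded inflows, then it is efficient for $\mathcal C=Z(0)$.*

*Proof.* For arrivals with values in $\mathcal C$, the zero trajectory is a solution, hence the only one starting from zero. We claim that for each $\eta>0$ there is $M$ such that every trajectory with such arrivals satisfies

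$$|x(t)|\le M|x(0)|+\eta t. \tag{3.3}$$

Otherwise, rescaling space and time gives trajectories with $|x^k(t_k)|=1$, $t_k\le1/\eta$ and $x^k(0)\to0$. This contradicts Lemma 3.4(ii).

Let $a$ be subcritical. Choose $\eta>0$ such that $a+v\in\mathcal C$ whenever $v\ge0$ and $|v|\le2\eta$. Suppose that $u\le a$ and $x\ne0$ on $[0,T]$, and define

$$f(t)=\exp\int_0^t\frac{2\eta}{|x|},\qquad\tilde t=\int_0^tf,\qquad\tilde x(\tilde t)=f(t)x(t).$$

By scale invariance, $\tilde x$ is a trajectory for the arrivals $u+2\eta x/|x|\in\mathcal C$. By (3.3),

$$f|x|\le G:=M|x(0)|+\eta\tilde t.$$

Consequently,

$$\frac{d}{dt}\frac Gf=\eta-\frac{2\eta G}{f|x|}\le-\eta .$$

Since $G/f$ is positive and starts at $M|x(0)|$, we get $T<M|x(0)|/\eta$. Once empty, the junction stays empty. ∎

We can now prove the three theorems.

**Proof of Theorem 3.1.** (a) Let $r_*$ be the largest number with $r_*c\in\mathcal C$, so that $0<r_*<1$. We apply Lemma 3.7 with

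$$z^0=r_*c,\qquad v=c,\qquad J_0=J,\qquad\gamma=\min_lc_l,\qquad B>\frac1{r_*}+\frac2{1-r_*}.$$

For (i), put $h=2r/(1-r_*)$. The vector $(1-h)z^0+hc_je_j$ lies in $\mathcal C$. Its $j$th entry is $(r_*+2r)c_j$, and its other entries are

$$(1-h)r_*c_l>(1-Br)(r_*+r)c_l.$$

It therefore strictly dominates $u^{r,j}$.

For (ii), the average outflow over $[t,t+\tau]$ lies in $\mathcal C$. By maximality of $r_*$, its $j$th entry is at most $r_*c_j$ for some $j$. Then $x_j(t+\tau)\ge rc_j\tau$.

(b) Take $a=(c_1,c_2)/2$, and choose $s$ with $\theta(1+\pi_1\pi_2)>1$. An empty non-idling server stays empty while $u\le a$.

Given an $\epsilon$-staggered pair, let $\tau=\tau(\epsilon)$. Continue the junction trajectory of $x'$ under the arrivals $a+\dot\psi\epsilon_1e_1$. Its workload is $\psi\omega$. Hence $x'_l\le\psi\epsilon_l$, and some $j$ satisfies

$$x'_j(\tau)\ge\frac{\omega}{1/c_1+1/c_2}=\pi_1\pi_2\epsilon.$$

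Apply (3.2) with this $j$, and take the junction to be empty in $x$. By Lemma 3.8, the arrivals in $x'$ are indeed the ones we assumed. The arrivals in $x$ satisfy

$$u_1/c_1+u_2/c_2=1+\omega(\dot\psi-\dot\chi)\le1,$$

so the discipline does keep the junction empty there. Both continuations are therefore solutions, and they end with $\alpha(x)=0$ and $\alpha(x')\ge(1+\pi_1\pi_2)\epsilon$. Lemma 3.6(b) completes the proof. ∎

**Proof of Theorem 3.2.** Let $Z$ be universally well posed. By Lemma 3.9 and Theorem 3.1(a), it is efficient and $Z(0)$ is a box $[0,c]$.

Suppose that $z^0\in Z(v)$, $v_j>0$ and $z_j^0<c_j$ for some $v$, $z^0$ and $j$. Under the arrivals $z^0+rv$, the ray $t\mapsto trv$ is a trajectory. So condition (ii) of Lemma 3.7 holds with $J_0=\{j\}$ and $\gamma=v_j$. Condition (i) holds for $B>\max_lv_l/c_l$. The lemma then contradicts universal well-posedness.

Hence $z_j=c_j$ whenever $x_j>0$, and $0\le z\le c$ always. By closedness and (2.3), $Z$ is the fixed-rate law with rates $c$. ∎

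**Proof of Theorem 3.3(a) and (b).** It suffices to prove (b).

*Step 1: the junction contains a shared server.* Call a set of cells feasible if it lies in a phase. Let two maximal phases $F\ne G$ share a cell $0$. Their union is infeasible. Let $N$ be minimal among the infeasible subsets of $F\cup G$ that contain $0$.

Every pair $\{0,k\}\subset F\cup G$ is feasible, so $N$ contains two further cells, which we label $1$ and $2$. Put $S=N\setminus\{1,2\}$. By minimality, $S\cup\{1\}$ and $S\cup\{2\}$ are feasible. Since $N$ is not, every admissible $\sigma$ in (2.5) satisfies

$$\sigma_1+\sigma_2-1\le\sum_{k\in S}(1-\sigma_k).$$

Let the junction state be supported on $N$, with $0<X:=x_1+x_2<\min_{k\in S}x_k$. There is an admissible $\sigma^*$ that equals $1$ on $S$ and $x_l/X$ for $l=1,2$. The inequality $\log t\le t-1$ gives

$$\sum_{x_k>0}x_k\log\frac{\sigma_k}{\sigma^*_k}
\le X(\sigma_1+\sigma_2-1)-\sum_{k\in S}x_k(1-\sigma_k)
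\le-\sum_{k\in S}(x_k-X)(1-\sigma_k)\le0.$$

So $\sigma^*$ is optimal, and strict concavity yields

$$z_k=c_k\phi\quad(k\in S),\qquad z_l=c_l\phi\,x_l/X\quad(l=1,2). \tag{3.4}$$

If $X=0$, every maximizer still equals $1$ on $S$, so $z_1/c_1+z_2/c_2\le\phi$. Cells $1$ and $2$ thus share a non-idling server of speed $\phi$.

*Step 2: the network.* Build the loop on cells $1$ and $2$, with $a_l=\rho c_l/2$ and

$$\mu:=\theta(1+\pi_1\pi_2/3)>1.$$

Each of the groups $P$, $Q$ and $\{m\}$ enters its own GPA node, together with one additional cell. Each of these three nodes has a single phase, and relay $b$ has capacity $z_b^*/\rho$.

Call the additional cells and the cells of $S$ *ballast*. Their outflows leave the network. Give them positive volumes such that $\phi=\rho$ at all four nodes when the loop is empty, and give them constant inflows equal to their outflows in that state. This defines $x^*$ and $\lambda^*$.

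For a relay, now put $w_b=\int_0^t(\zeta_b-z_b)$. Near $x^*$, equations (3.1) hold up to errors bounded by $C\int_0^t|x-x^*|$. The ballast volumes change by at most the same amount. The workload satisfies

$$W=W(0)+f-\sum_lw_{p_l}/c_l+\iota,\qquad f=\sum_ly_l/c_l+E, \tag{3.5}$$

where $E$ is another such error and the idle service $\iota$ increases only when $W=0$. Since each $w_{p_l}$ is nondecreasing,

$$W(t)\le W(0)+\max_{t'\le t}\bigl(f(t)-f(t')\bigr). \tag{3.6}$$

*Step 3: one stage.* Let $\epsilon$ be small and $\tau=\tau(\epsilon)$. Suppose that $x-x^*$ and $x'-x^*$ are each within $\sqrt\tau\,\epsilon$ of the corresponding member of an $\epsilon$-staggered pair with $\beta,\beta'\le K\epsilon$, where $K=3/(\mu-1)$. Run the stage of Lemma 3.6 with $C_0=3$, using the probe (3.2) with $i=1$ and $j=2$. Solutions exist by Lemma 3.4(i). All estimates below are uniform over such pairs as $\epsilon\to0$.

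By (3.6), the Lipschitz property of (3.1) and Gronwall's inequality, both solutions stay within $C\epsilon$ of $x^*$. Hence Step 1 applies throughout, and the errors in Step 2 are $O(\tau\epsilon)$.

During the probe, (3.6) gives $x_l,x'_l\le\psi\epsilon_l+o(\epsilon)$. Apply Lemma 3.8 to these volumes truncated at $\psi\epsilon_l$. By the Lipschitz property of (3.1), its conclusions hold for the actual solutions up to $o(\epsilon)$. Inserting $w_{p_l}$ and $w'_{p_l}$ in the one-dimensional Skorokhod problem (3.5) gives $W=o(\epsilon)$ and $W'=\psi\omega+o(\epsilon)$. The probe therefore ends with

$$\alpha(x)=o(\epsilon),\qquad\alpha(x')=\epsilon+h+o(\epsilon),\qquad h:=\max_{[0,2\tau]}x_2'.$$

To bound $h$ from below, note that $u'_1\le\rho c_1/2+o(1)$. By (3.4), $x'_1$ decreases whenever $x'_1>2x'_2$. Hence $x_1'\le2h+o(\epsilon)$ throughout the probe. Since $W'(\tau)=\omega+o(\epsilon)$, we obtain

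$$h\ge\tfrac12\pi_1\pi_2\epsilon-o(\epsilon).$$

We must also check that errors do not accumulate from stage to stage. During the first transfer of $P$, the workload is $o(\epsilon)$ by (3.6), and each $w_{p_l}$ reaches at least $\epsilon-o(\epsilon)$. By (3.5), the workload hits zero in both solutions. By (3.6), it is then $O(\tau\epsilon)$ for the rest of the stage.

The remaining transfers thus act on the actual relay volumes as in Lemma 3.5, up to $O(\tau\epsilon)$. On the loop, the last three transfers leave the states

$$\tilde\alpha e_P+\tilde\beta e_m+O(\tau\epsilon),\qquad\tilde\alpha'e_P+\tilde\beta'e_m+O(\tau\epsilon),$$

where

$$\epsilon^+:=\tilde\alpha'-\tilde\alpha=\theta(\epsilon+h)+o(\epsilon)\ge\mu\epsilon,\qquad 0\le\tilde\beta,\tilde\beta'\le(K+3)\epsilon\le K\epsilon^+.$$

In the final step of the stage, remove $\tilde\alpha e_P$. Including the ballast, each state now differs from $x^*$ plus a member of an $\epsilon^+$-staggered pair by at most

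$$\sqrt\tau\,\epsilon+C\tau\epsilon\le\sqrt{\tau(\epsilon^+)}\,\epsilon^+.$$

The stage can therefore be iterated, and the limit argument of Lemma 3.6(b) proves (b). ∎

**Proof of Theorem 3.3(c).** Take the phases

$$\{0,1,2\},\quad\{0,1,3\},\quad\{0,2,3\},\quad\{0,4\},$$

with $\kappa=1$ and capacities $(1,1,20,20,1)$. Put $x^*=e_0$ and

$$\lambda^A=\tfrac12(1,1,10,10,0),\qquad\lambda^B=\tfrac12(1,0,0,0,1).$$

At $x^*$ we have $\phi=1/2$, and every $\sigma$ is optimal. Hence $x\equiv x^*$ is a solution for any inflow that switches between $\lambda^A$ and $\lambda^B$.

Put $v_l=x_l/c_l$, $V=v_1+v_2+v_3+2v_4$ and $U=v_1+v_4$. Under either inflow,

$$\dot V\ge1-2\phi,\qquad\dot U\ge\tfrac12-\phi,\qquad\dot x_0=\tfrac12-\phi. \tag{3.7}$$

Let $Y=x_1+x_2+x_3$. The maximization in (2.5) gives $\sigma_4=x_4/(Y+x_4)$ and $\sigma_1+\sigma_2+\sigma_3=2(1-\sigma_4)$. By symmetry and strict concavity, a longest queue among cells $1,2,3$ has the largest share of the three, so its share is at least $\frac23(1-\sigma_4)$.

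Suppose that $V=r$ and $|x_0-1|\le r$, with $r$ small. We claim that $V$ can be driven to $1.4r$ within a time $O(r)$. Until that happens, and over such a time, we have $\phi=\frac12+O(r)$. By (3.7), $U$ and $V$ then decrease by at most $O(r^2)$. In particular, $r/3\le Y+x_4\le40r$.

First apply $\lambda^A$. Then $\dot x_4\le-x_4/(100r)$, so $x_4\le r/100$ after a time $O(r)$. From then on $\sigma_4\le0.03$. While $\max(v_2,v_3)>r/10$, a cell attaining this maximum has the longest queue among cells $1,2,3$. The maximum therefore decreases at rate at least

$$\tfrac23\cdot0.97\,\phi-\tfrac14>\tfrac1{20}.$$

After a further time $O(r)$ we have $v_2,v_3\le r/10$. Since $V\ge r-O(r^2)$, this gives $U\ge v_1\ge0.75r$.

Now apply $\lambda^B$. Then $\dot Y\le-Y/(200r)$, so $Y\le r/100$ after a time $O(r)$. At that time $v_4=U-v_1\ge0.7r$, and hence $V\ge1.4r$. This proves the claim.

When $V$ first equals $1.4r$, we have $|x_0-1|\le r+O(r^2)\le1.4r$, so the argument can be repeated. Starting from $x^*+r_0e_1$, we reach a fixed small value of $V$ in a time that stays bounded as $r_0\to0$. Lemma 3.4(ii), with the constant solution as the second trajectory, completes the proof. ∎

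## 4. Conclusions

In point-queue networks without transit delays, a local scheduler for competing cells cannot both clear its queues in the sense of (2.4) and determine the trajectory for every network and every bounded inflow. For GPA, and for scale-invariant laws that can serve every cell, the universally well-posed junctions are exactly those already covered by the Lipschitz theorem of [1].

Our results leave open which GPA junctions are well posed when every routing step has a positive transit delay. The loop construction does not apply in that case, but Theorem 3.3(c) shows that some restriction on the junction is still needed.
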